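# Optimal Period and Signal Reconstruction from Finitely Many Trains of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short sample trains of a periodic signal form a closed curve. We ask how accurately $N$ points of this curve determine the period and the signal. The trains are noiseless, have a fixed length $d+1\ge3$, and start at independent, uniformly distributed, unknown times. The signal has Hölder smoothness $r>1$, its trains of length $d$ trace a regular curve without self-intersections, and the ratio $\alpha$ of the sampling period to the signal period lies in a compact part of $(0,\frac12)$. For sufficiently large classes of such signals, we prove that the minimax error of the period has order $N^{-r-1/2}$. If $\alpha$ is badly approximable, the minimax $L^2$ error of the waveform, up to a time shift, has order $N^{-(r+1)/2}\sqrt{\log N}$ for $r$ below the golden ratio, and $N^{-r(2r+1)/(2r+2)}$ otherwise. A final example shows that the order is $N^{-1/2}$ for rational $\alpha$.

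## 1. Introduction

A finite collection of sample trains carries two kinds of information: the curve on which the trains lie, and their distribution along it. The second can be read off with the usual statistical error $N^{-1/2}$. The first is much more precise, but it is almost blind to some distortions of the time axis. The purpose of this paper is to find the best accuracy that the two allow together.

Let $s(t)=f(t/T)$, where the *waveform* $f$ is $1$-periodic. The sampling period $\tau$ is known, and $\alpha=\tau/T$. With time measured in periods, a train of length $d$ is
$$\mathbf f_{d,\alpha}(t)=[f(t),\,f(t+\alpha),\,\dots,\,f(t+(d-1)\alpha)]\in\mathbb R^d .$$
We observe
$$\mathbf p_i=\mathbf f_{d+1,\alpha}(t_i),\qquad i=1,\dots,N,\tag{1}$$
where the unknown times $t_i$ are independent and uniform on $\mathbb T=\mathbb R/\mathbb Z$.

Rupniewski [1] proved that if $\mathbf f_{d,\alpha}$ is a covering map and $\alpha<\frac12$, then the whole curve $\mathbf f_{d+1,\alpha}(\mathbb T)$ determines $T$. For irrational $\alpha$ it also determines $f$ up to a shift. He proposed the construction of consistent period estimators as a topic for further work. His papers [2, 3] recover the signal from the distribution of the trains and give algorithms for finite data, and [4] treats noisy trains experimentally. Fast estimates of rotation numbers are known for one long orbit [5], which (1) does not provide. For model (1), we know of no earlier lower bound and no earlier rate faster than $N^{-1/2}$.

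Under a quantitative form of the covering condition, we show that the optimal root-mean-square error of the period of a $C^r$ signal has order $N^{-r-1/2}$. For the waveform and badly approximable $\alpha$, the order is
$$\psi_N=\begin{cases}N^{-(r+1)/2}\sqrt{\log N},&1<r<r_*,\\[2pt] N^{-r(2r+1)/(2r+2)},&r\ge r_*,\end{cases}\qquad r_*=\frac{1+\sqrt5}{2}.\tag{2}$$
For almost every $\alpha$, the same order holds up to a factor $\log^2N$.

The threshold has a simple explanation. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and distort time by $\gamma\cos2\pi kt$. The distribution reveals the distortion if $\gamma k\gg N^{-1/2}$. The curve reveals it if $\gamma\|k\alpha\|\gg N^{-r-1/2}$. Smoothness forbids it if $\gamma k^r\gg1$. For $\|k\alpha\|\approx1/k$, these three limits meet at a single frequency exactly when $r^2=r+1$.

Several tools are borrowed. Gaining $N^{-1/2}$ by averaging an approximation residual goes back to Bakhvalov [6]; see also [7], and [8] for control variates derived from invariance. Small divisors were shown to govern minimax rates in a Gaussian deconvolution problem by Johnstone and Raimondo [9], whose block summation we follow. Our lower bounds must work without noise. They adapt the two-sided deformations used by Pfister [10] and Richthammer [11] for Gibbs measures.

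Sections 2 and 3 prepare the upper and the lower bounds, respectively. The period is treated in Section 4 and the waveform in Section 5. Section 6 contains closing remarks.

## 2. Smooth covering maps

Fix $r>1$, $d\ge2$ and $A>4$, and put $m=\lceil r\rceil$. The space $C^r$ consists of functions whose $(m-1)$-th derivative is Hölder with exponent $r-m+1$. Its norm is the sum of this Hölder constant and the suprema of the derivatives of orders $0,\dots,m-1$. Throughout, $N$ is large. Positive constants $c,C$ depend on $r,d,A$, and also on $\alpha$ in statements about a fixed $\alpha$.

**Definition.** The class $\mathcal C$ consists of the pairs $(f,\alpha)$ with $\frac1A\le\alpha\le\frac12-\frac1A$, $\|f\|_{C^r}\le A$, and
$$|\mathbf f_{d,\alpha}(t)-\mathbf f_{d,\alpha}(t')|\ge\|t-t'\|/A\quad\text{for all }t,t'.\tag{3}$$

**Example 1.** For a small $1$-periodic function $v$, let
$$f_v=\cos\bigl(2\pi(\mathrm{id}+v)^{-1}\bigr).$$
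Fix $\alpha\in(0,\frac12)$. The two-sample trains of $f_0$ trace a nondegenerate ellipse, and $f_v'\to f_0'$ uniformly as $\|v\|_{C^r}\to0$. Hence there are $\eta_0\le\frac18$ and $A_0=A_0(r,d,\alpha)$ such that $(f_v,\alpha')\in\mathcal C$ whenever $\|v\|_{C^r}\le\eta_0$, $|\alpha'-\alpha|\le\eta_0$ and $A\ge A_0$.

Each member of $\mathcal C$ assigns a phase to the points near its curve.

**Lemma 1.** *Let $(g,a)\in\mathcal C$ and $\mathbf g=\mathbf g_{d,a}$. On the $c$-neighbourhood of $\mathbf g(\mathbb T)$ there is a $\mathbb T$-valued map $\Phi$, with uniform local $C^r$ bounds, such that $\Phi(\mathbf g(\theta))=\theta$.*

*Proof.* By (3), $|\mathbf g'|\ge1/A$. Mollifying $\mathbf g'$ at a fixed small scale gives a field $\mathbf n$ with bounded derivatives and $\mathbf n\cdot\mathbf g'\ge1/(2A^2)$. Let $|\mathbf p-\mathbf g(\theta_0)|<c$. The function $\theta\mapsto(\mathbf p-\mathbf g(\theta))\cdot\mathbf n(\theta)$ is $O(c)$ at $\theta_0$, and its derivative is below $-1/(4A^2)$ on an arc of fixed length around $\theta_0$. For small $c$ it has exactly one zero $\Phi(\mathbf p)$ there, within $O(c)$ of $\theta_0$. By (3), any two choices of $\theta_0$ are within $2Ac$, so they give the same zero. The implicit function theorem gives the bounds. ∎

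Put $N_1=\lfloor N/2\rfloor$. Choose any $(g,a)\in\mathcal C$ whose curve $\mathbf g_{d+1,a}(\mathbb T)$ contains $\mathbf p_1,\dots,\mathbf p_{N_1}$. The true pair qualifies, and the choice can be made measurably because $\mathcal C$ is compact in the uniform topology and the constraint is closed. We call $(g,a)$ the *fit*, and we extend its phase $\Phi$ by zero to $\mathbb R^d$.

**Lemma 2.** *There are an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-cN}$ and a variable $Z\ge1$ with $\mathbb EZ^4\le C$, both determined by $t_1,\dots,t_{N_1}$, such that the following holds on $\Omega$. The map $\Phi\circ\mathbf f_{d,\alpha}$ has a lift $G\colon\mathbb R\to\mathbb R$ with $G(t+1)=G(t)+1$, $G'\ge c$ and $\|G-\mathrm{id}\|_{C^r}\le C$. The defect*
$$\Gamma(t)=G(t+\alpha)-G(t)-a$$
*satisfies*
$$|\Gamma|<\tfrac14,\qquad\int_0^1\Gamma=\alpha-a,\qquad\|\Gamma\|_2+\|f-g\circ G\|_2\le CZN^{-r}.\tag{4}$$

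*Proof.* Let $\Delta$ be the largest gap between $t_1,\dots,t_{N_1}$, and let $\Omega$ be the event that $\Delta$ is below a small constant. On $\Omega$, the curve of $\mathbf f=\mathbf f_{d,\alpha}$ lies in the neighbourhood from Lemma 1. Thus a lift $G$ with $G(0)\in[0,1)$ is bounded in $C^r[0,1]$. For $i\le N_1$ we have $\mathbf p_i=\mathbf g_{d+1,a}(\theta_i)$ for some $\theta_i$. Comparing the first and the last $d$ coordinates gives
$$\mathbf f(t_i)=\mathbf g(G(t_i)),\qquad\Gamma(t_i)\in\mathbb Z.$$

It follows that $\mathbf f-\mathbf g\circ G=O(\Delta)$. By Rolle's theorem in each coordinate, its derivative is $O(\Delta^{\min(1,r-1)})$. Hence $|G'|\ge c$, and $G$ induces a covering of $\mathbb T$. If its degree had modulus at least $2$, two points at distance at least $1/\|G'\|_\infty$ would have the same image. Their trains would be $O(\Delta)$ apart, contradicting (3). So the degree is $\pm1$, and $\int\Gamma=\pm\alpha-a$.

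Since $\Gamma$ is Lipschitz, all $\Gamma(t_i)$ equal one integer, and $\Gamma$ stays within $O(\Delta)$ of it. As $\|\alpha+a\|\ge2/A$, the degree is $+1$. As $|\alpha-a|<\frac12$, the integer is $0$.

Let $\varrho(t)$ be the distance from $t$ to the $m$-th nearest of $t_1,\dots,t_{N_1}$. If $b\in C^r$ vanishes at these times, each of $b,\dots,b^{(m-1)}$ has a zero within $\varrho(t)$ of $t$. Therefore $|b(t)|\le C\|b\|_{C^r}\varrho(t)^r$. This gives (4) with $Z^2=1+N^{2r}\int\varrho^{2r}$. Finally, for $y\le\frac12$,
$$\mathbb P(\varrho(t)>y)=\mathbb P(\mathrm{Bin}(N_1,2y)<m)\le e^{m-N_1y},$$
so $\mathbb E\varrho(t)^{4r}\le CN^{-4r}$ and $\mathbb EZ^4\le C$. ∎

For $i>N_1$, let $y_i$ and $y_i'$ be the values of $\Phi$ at the first and the last $d$ coordinates of $\mathbf p_i$. On $\Omega$,
$$y_i=G(t_i),\qquad y_i'=G(t_i+\alpha)=y_i+a+\Gamma(t_i)\pmod 1.\tag{5}$$
Thus $\Gamma(t_i)$ can be computed from the data, although $t_i$ cannot.

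## 3. Hidden time distortions

One noiseless train usually tells two given signals apart. To prove lower bounds, we therefore hide the difference under a fine random distortion of time.

**Definition.** A number $\alpha$ is *Diophantine* if $\|k\alpha\|\ge\kappa k^{-\beta}$ for some $\kappa,\beta>0$ and all $k\ge1$. It is *badly approximable* if one can take $\beta=1$.

Fix $\alpha\in(0,\frac12)$ and put
$$R=m+2,\quad K=N\lceil4e^2R(2d+1)\rceil,\quad K_l=2^lK,\quad L=\lceil2\log_2N\rceil.$$
Let $B_{l\nu}$, $0\le\nu<K_l$, be the $1$-periodic B-splines of degree $m+1$ with knots $\mathbb Z/K_l$. We use these standard facts [12]:

- The B-splines of level $l$ sum to one, are supported on arcs of length $R/K_l$, and have $j$-th derivatives $O(K_l^j)$ for $j\le m$.
- Their spans increase with $l$, and the coefficients of a spline are at most $C$ times its supremum norm.
- A periodic function $b$ with $m$ continuous derivatives is uniformly within $CK_l^{-m}\|b^{(m)}\|_\infty$ of a spline $S_lb$ of level $l$.

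Let $\xi_{l\nu}\in(-1,1)$ be independent, with density proportional to $(1-\xi^2)^2$. Denote their joint density by $\mu$, and set
$$h_\xi=\eta K^{-r}\sum_{l=0}^L2^{-l(m+1/4)}\sum_\nu\xi_{l\nu}B_{l\nu}.$$
Then $\|h_\xi^{(j)}\|_\infty\le C\eta K^{j-r}$ for $j\le m$, and hence $\|h_\xi\|_{C^r}\le C\eta$.

The distortions to be hidden are
$$u_\omega(x)=\sum_{k=1}^N\omega_k\gamma_k\cos2\pi kx,\qquad\omega\in\{-1,1\}^N.$$
Write
$$D_k(\alpha)=k+N^r\|k\alpha\|.$$
The amplitudes $\gamma_k\ge0$ are required to satisfy
$$\gamma_kD_k(\alpha)\le\epsilon N^{-1/2},\qquad\sum_k\gamma_kk^r\le\eta,\qquad\sum_k\gamma_k\|k\alpha\|\le N^{-r}.\tag{6}$$
We fix $\eta$ so small that $\|u_\omega\|_{C^r}+\|h_\xi\|_{C^r}\le\eta_0$. From now on, constants may depend on $\eta$. In the proof of the next lemma they do not depend on $\epsilon$.

Let $P_{\omega,\alpha'}$ be the law of the trains (1) for the waveform $f_{u_\omega+h_\xi}$ and the ratio $\alpha'$, averaged over $\xi$.

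**Lemma 3.** *Let $\alpha$ be Diophantine, let $\epsilon$ be a sufficiently small constant, and assume (6). If $\omega^+$ and $\omega^-$ differ in at most one place and $|\delta|\le\epsilon N^{-r-1/2}$, then the two error probabilities of any test between $P_{\omega^+,\alpha+\delta}$ and $P_{\omega^-,\alpha-\delta}$ sum to at least $\frac18$.*

*Proof.* Write $u_{\omega^\pm}=u\pm w$. For $\sigma\in\{+,0,-\}$, model $\sigma$ has the time change $\phi_\sigma=\mathrm{id}+u+\sigma w+h_\xi$ and the ratio $\alpha+\sigma\delta$. Define $x_{i0}\in[0,1)$ by $\phi_\sigma(x_{i0})=t_i \bmod 1$, and define $x_{ij}\in\mathbb R$ by
$$\phi_\sigma(x_{ij})-\phi_\sigma(x_{i0})=j(\alpha+\sigma\delta),\qquad1\le j\le d.\tag{7}$$
The samples are $\cos2\pi x_{ij}$, so we may let the test see all of $\mathbf x=(x_{ij})$. For fixed $\mathbf x$, equations (7) define an affine space $H_\sigma$ of vectors $\xi$. Their linear part,
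$$\Lambda\xi=\bigl(h_\xi(x_{ij})-h_\xi(x_{i0})\bigr)_{i,\,j\ge1},$$
is the same in all three models.

Regard the $x_{ij}$ as points of $\mathbb T$, and call two of them *neighbours* if they are within $R/K$. Join two trains if they contain neighbours. Let $M_i$ be the size of the connected component of train $i$. Let $l_{ij}$ be the least $l\ge0$ for which no other point is within $R/K_l$ of $x_{ij}$. Call $\mathbf x$ *good* if all $M_i\le3\log N$ and all $l_{ij}\le L$.

In Steps 1–3 we fix a good $\mathbf x$ and some $\xi\in H_0$ with $\mu(\xi)>0$, and write $\phi=\phi_0$. We construct a small vector $z$ with $H_\pm=H_0\pm z$.

*Step 1: labels.* There are integers $n_i$ such that the labels $n_{ij}=n_i+j$ agree on neighbours and $|n_{ij}|\le dM_i$.

Indeed, take a rooted spanning tree of a component of size $M$. Put $n_i=0$ at the root, and match one pair of neighbours along each edge. Since $\phi'\le2$,
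$$\|t_i-t_{\rm root}-n_i\alpha\|\le2R(M-1)/K.$$
Any neighbours in the component, with labels $n$ and $n'$, then satisfy $\|(n-n')\alpha\|\le4RM/K$ and $|n-n'|\le2dM$. As $M\le3\log N$ and $\alpha$ is Diophantine, $n=n'$.

*Step 2: a correction for each label.* Define
$$F_n(x)=\phi^{-1}(\phi(x)-n\alpha),\qquad b_n=n\delta+w\circ F_n-w,$$
and put $|b|_*=\max_{0\le j\le m}K^{-j}\|b^{(j)}\|_\infty$. We claim that
$$|b_n|_*\le C\epsilon|n|N^{-r-1/2}.\tag{8}$$

Let $n\ne0$ and $X_\theta=(1-\theta)(x-n\alpha)+\theta F_n(x)$ for $0\le\theta\le1$. The maps $\phi$, $\phi^{-1}$, $F_n$ and $X_\theta$ have $j$-th derivatives $O(K^{j-1})$ for $1\le j\le m$, uniformly in $n$. Composition with them therefore increases $|\cdot|_*$ by at most a constant factor. The definition of $F_n$ gives
$$F_n(x)-x+n\alpha=\frac{u(x)-u(x-n\alpha)+h_\xi(x)-h_\xi(F_n(x))}{1+\int_0^1u'(X_\theta)\,d\theta}.$$
By (6), the numerator has norm $O(|n|N^{-r})$. The denominator has bounded norm and is at least $\frac78$. Hence
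$$|F_n-\mathrm{id}+n\alpha|_*\le C|n|N^{-r}.\tag{9}$$
Next,
$$w(F_n(x))-w(x-n\alpha)=(F_n(x)-x+n\alpha)\int_0^1w'(X_\theta)\,d\theta.$$
Since $w$ has at most one frequency, the first condition in (6) gives $|w'|_*\le C\epsilon N^{-1/2}$ and $|w(\cdot-n\alpha)-w|_*\le C\epsilon|n|N^{-r-1/2}$. This proves (8).

*Step 3: interpolation.* Put $S_{-1}=0$, and define $\zeta_{l\nu}$ as follows.

- If the support of $B_{l\nu}$ contains a point $x_{ij}$ with $l<l_{ij}$, let $\zeta_{l\nu}$ be the coefficient of $B_{l\nu}$ in $S_lb_n-S_{l-1}b_n$, where $n=n_{ij}$.
- If it contains a point $x_{ij}$ with $l=l_{ij}$, let $\zeta_{l\nu}=(b_n-S_{l-1}b_n)(x_{ij})$, where $n=n_{ij}$.
- Otherwise, let $\zeta_{l\nu}=0$.

These rules are consistent: points in one support share their label, and in the second case the support contains no other point. Choose $z$ so that $h_z$ has the coefficients $\zeta_{l\nu}$. At $x_{ij}$, the levels below $l_{ij}$ telescope, level $l_{ij}$ supplies the remainder, and higher levels contribute nothing. Thus $h_z(x_{ij})=b_{n_{ij}}(x_{ij})$.

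For $W=w+h_z$ we obtain
$$W(x_{ij})=(n_i+j)\delta+w(F_{n_i}(x_{i0})).$$
So $W(x_{ij})-W(x_{i0})=j\delta$, which means that $H_\pm=H_0\pm z$.

By (8), in the first two cases $|\zeta_{l\nu}|\le C\epsilon2^{-lm}M_iN^{-r-1/2}$. Consequently,
$$z_{l\nu}^2\le Y_{l\nu}(\mathbf x):=\frac{C\epsilon^22^{l/2}}{N}\sum_{i,j}M_i^2\,\mathbf 1\{x_{ij}\in\operatorname{supp}B_{l\nu},\ l_{ij}\ge l\}.$$
Also $\|h_z'\|_\infty\le C\epsilon N^{1/2-r}\log N$. Since $r>1$, we get $\|W'\|_\infty\le C\epsilon N^{-1/2}$. Neither bound depends on the auxiliary choice of $\xi$.

*Step 4: likelihoods.* For good $\mathbf x$, the map $\Lambda$ is onto, because splines of level $L$ separate all the points. Given $\xi$, the $x_{i0}$ are independent with density $\phi_\sigma'$. Given the $x_{i0}$, the map $\xi\mapsto(x_{ij})_{j\ge1}$ has derivative $-\operatorname{diag}(1/\phi_\sigma'(x_{ij}))\Lambda$. By the coarea formula, on the good set $\mathbf x$ has the density
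$$p_\sigma(\mathbf x)=\det(\Lambda\Lambda^{\mathsf T})^{-1/2}\int_{H_\sigma}q_\sigma,\qquad q_\sigma(\xi)=\mu(\xi)\prod_{i=1}^N\prod_{j=0}^d\phi_\sigma'(x_{ij}),$$
where the integral is taken with respect to Euclidean measure.

Let $\xi\in H_0$. If $|z_{l\nu}|<1-|\xi_{l\nu}|$ for all indices, then
$$\frac{\sqrt{q_+(\xi+z)\,q_-(\xi-z)}}{q_0(\xi)}=\prod_{l,\nu}\Bigl(1-\frac{z_{l\nu}^2}{(1-\xi_{l\nu})^2}\Bigr)\Bigl(1-\frac{z_{l\nu}^2}{(1+\xi_{l\nu})^2}\Bigr)\prod_{i,j}\sqrt{1-\frac{W'(x_{ij})^2}{\phi_0'(x_{ij})^2}}.$$
This is at least $1-U$, where
$$U=C\epsilon^2+2\sum_{l,\nu}\frac{Y_{l\nu}(\mathbf x)}{(1-|\xi_{l\nu}|)^2}.$$
For the remaining $\xi$ with $\mu(\xi)>0$, the same lower bound holds because $U>1$. Apply the Cauchy–Schwarz inequality on $H_0$ and integrate over good $\mathbf x$. The result is
$$\int_{\rm good}\sqrt{p_+p_-}\ \ge\ \mathbb P_0(\mathbf x\text{ is good})-\mathbb E_0U.\tag{10}$$

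*Step 5: the expected cost.* Work in model $0$, conditionally on $\xi$ and one time $t_i$. Two trains can be joined only if the difference of their times lies in a fixed set of measure at most $\lambda=4R(2d+1)/K\le e^{-2}/N$. Counting labelled trees gives
$$\mathbb P(M_i\ge M)\le\binom{N-1}{M-1}M^{M-2}\lambda^{M-1}\le(eN\lambda)^{M-1}\le e^{1-M}.$$
Points of a single train are at least $c$ apart, so a union bound over the other trains gives $\mathbb P(l_{ij}\ge l)\le C2^{-l}$. Hence $\mathbf x$ is good with probability $1-O(1/N)$. By Hölder's inequality, also
$$\mathbb E_0\bigl[M_i^2\mathbf 1\{l_{ij}\ge l\}\mid\xi,t_i\bigr]\le C2^{-3l/4}.$$

Given $\xi$, the point $x_{ij}$ lies in $\operatorname{supp}B_{l\nu}$ with probability $O(1/K_l)$. Thus $\mathbb E_0[Y_{l\nu}\mid\xi]\le C\epsilon^22^{-l/4}/K_l$. Since $\mathbb E(1-|\xi_{l\nu}|)^{-2}$ is finite, summation over $\nu$ and $l$ gives $\mathbb E_0U\le C\epsilon^2$.

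For small $\epsilon$, the right side of (10) is at least $\frac12$. On the good set we then have $\int\min(p_+,p_-)\ge\frac12\bigl(\int\sqrt{p_+p_-}\bigr)^2\ge\frac18$. ∎

## 4. Period reconstruction

A rotation number is the mean displacement with respect to an invariant measure, in any coordinate on the circle. In the coordinate supplied by the fit, the displacement is almost constant, so its mean is easy to estimate.

For $i>N_1$, let $\Gamma_i\in[-\frac12,\frac12)$ represent $y_i'-y_i-a$. Put
$$\tilde\alpha=a+\frac1{N-N_1}\sum_{i>N_1}\Gamma_i,$$
clip this value to $[\frac1A,\frac12]$, and set $\tilde T=\tau/\tilde\alpha$.

**Theorem 1.** *For all $(f,\alpha)\in\mathcal C$,*
$$\bigl(\mathbb E|\tilde T/T-1|^2\bigr)^{1/2}\le CN^{-r-1/2}.$$
*If $A$ is large enough in terms of $r$ and $d$, then for every estimator the left side is at least $cN^{-r-1/2}$ for some $(f,\alpha)\in\mathcal C$.*

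*Proof.* Condition on $t_1,\dots,t_{N_1}$. On $\Omega$, by (4) and (5), the $\Gamma_i=\Gamma(t_i)$ are independent, with mean $\alpha-a$ and second moment at most $CZ^2N^{-2r}$. Hence
$$\mathbb E|\tilde\alpha-\alpha|^2\le CN^{-2r-1}+\mathbb P(\Omega^c).$$
The upper bound follows from $|\tilde T/T-1|\le A|\tilde\alpha-\alpha|$.

For the lower bound, apply Lemma 3 with $\alpha=\sqrt2-1$, all $\gamma_k=0$, and $\delta=\epsilon N^{-r-1/2}$. All pairs involved belong to $\mathcal C$ by Example 1. Rounding an estimate to the nearer of the periods $\tau/(\alpha\pm\delta)$ is a test. So, for some pair, the relative error exceeds $c\delta$ with probability at least $\frac1{16}$. ∎

The upper bound needs no arithmetic assumption on $\alpha$.

## 5. Signal reconstruction

By Lemma 2, it remains to recover the time change $G$. Write $G^{-1}=\mathrm{id}+v$ and $\chi_k(y)=e^{-2\pi\mathrm iky}$. Given the fit, on $\Omega$, both $y_i$ and $y_i'$ have density $1+v'$. For $k\ge1$, the variable
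$$X_{ik}=\begin{cases}\chi_k(y_i),&N^r\|ka\|\le k,\\[4pt]\dfrac{\chi_k(y_i')-\chi_k(a)\chi_k(y_i)}{1-\chi_k(a)},&N^r\|ka\|>k,\end{cases}\tag{11}$$
therefore has mean exactly $2\pi\mathrm ik\,\hat v_k$, where $\hat v_k=\int_0^1v\chi_k$. The first line uses the distribution alone. The second also uses the curve, through the smallness of $\Gamma$.

Let $\tilde v_k$ be the average of $X_{ik}/(2\pi\mathrm ik)$ over $i>N_1$. Put
$$Q=N\ \text{ if }r<r_*,\qquad Q=\lceil N^{(2r+1)/(2r+2)}\rceil\ \text{ if }r\ge r_*.$$
Form the real trigonometric polynomial with mean zero and coefficients $\tilde v_1,\dots,\tilde v_Q$. Let $\tilde v$ be its $L^2$ projection onto the closed convex set of periodic Lipschitz functions $b$ with $c\le1+b'\le C$. Here $c,C$ are the bounds on $(G^{-1})'$ from Lemma 2. Our estimator is
$$\tilde f=g\circ(\mathrm{id}+\tilde v)^{-1}.$$
It does not use $\alpha$. For any estimator $\check f$, define
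$$\operatorname{dist}(\check f,f)=\min_\theta\|\check f-f(\cdot+\theta)\|_2,\qquad\mathcal E_N(\check f,\alpha)=\sup_{f:\,(f,\alpha)\in\mathcal C}\bigl(\mathbb E\operatorname{dist}(\check f,f)^2\bigr)^{1/2}.$$

**Theorem 2.** *Let $\psi_N$ be given by (2).*

*(a) The error $\mathcal E_N(\tilde f,\alpha)$ is $O(N^{-1/2})$ for every $\alpha$, and $o(N^{-1/2})$ for every irrational $\alpha$. It is $O(\psi_N)$ for badly approximable $\alpha$, and $O(\psi_N\log^2N)$ for almost every $\alpha$.*

*(b) If $\alpha$ is Diophantine and $A\ge A_0(r,d,\alpha)$, then $\mathcal E_N(\check f,\alpha)\ge c\psi_N$ for every estimator $\check f$, even one that knows $\alpha$.*

*Proof of (a).* Condition on $t_1,\dots,t_{N_1}$ and assume $\Omega$. In the first line of (11), $|X_{ik}|=1$. In the second, (5) gives $|X_{ik}|\le Ck|\Gamma(t_i)|/\|ka\|$. In both cases,
$$\operatorname{Var}\tilde v_k\le CZ^2N^{-1}D_k(a)^{-2}.$$
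By (4), $D_k(\alpha)\le D_k(a)+kN^r|a-\alpha|\le CZD_k(a)$. Since $v$ is bounded in $C^r$, its Fourier tail beyond $Q$ has $L^2$ norm $O(Q^{-r})$. The projection does not increase the distance to $v-\hat v_0$.

The inverse of $\mathrm{id}+v-\hat v_0$ is $G(\cdot+\hat v_0)$. The bounds on the slopes give
$$\|(\mathrm{id}+\tilde v)^{-1}-G(\cdot+\hat v_0)\|_2\le C\|\tilde v-(v-\hat v_0)\|_2.$$
Now use (4) and the Lipschitz bound on $g$. The error off $\Omega$ is at most $2A$, so taking expectations yields
$$\mathcal E_N(\tilde f,\alpha)^2\le CQ^{-2r}+\frac CN\sum_{k=1}^Q\frac1{(k+N^r\|k\alpha\|)^2}.\tag{12}$$
Here $Q^{-2r}=o(1/N)$. The sum is bounded, and for irrational $\alpha$ it tends to zero by dominated convergence. This proves the first two claims.

Suppose that $\|k\alpha\|\ge\kappa/k$ for $k\le N$, with $\kappa\le1$. For such $k$ in a block $[M,2M)$, the points $k\alpha\in\mathbb T$ are at least $\kappa/(2M)$ away from each other and from $0$. The block contributes at most
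$$2\sum_{j\ge1}\Bigl(M+\frac{j\kappa N^r}{2M}\Bigr)^{-2}\le C\kappa^{-2}\min\bigl(M^2N^{-2r},\,N^{-r}\bigr)$$
to the sum in (12). Adding the dyadic blocks gives
$$\mathcal E_N(\tilde f,\alpha)^2\le CQ^{-2r}+C\kappa^{-2}\min\bigl(Q^2N^{-2r-1},\,N^{-r-1}\log N\bigr)\le C\kappa^{-2}\psi_N^2.$$
For badly approximable $\alpha$, $\kappa$ is constant. For almost every $\alpha$, the Borel–Cantelli lemma allows $\kappa=c/\log^2N$.

*Proof of (b).* We first show that (6) implies
$$\|u_\omega-u_{\omega'}\|_2\le C\operatorname{dist}(f_{u_\omega},f_{u_{\omega'}})+CN^{-r}.\tag{13}$$
By the computation leading to (9), the $d$-sample train of $f_{u_\omega}$ starting at $t$ is within $CN^{-r}$ of the train of $f_0$ starting at $(\mathrm{id}+u_\omega)^{-1}(t)$. Let $t=x+u_\omega(x)$ and $|\theta|\le\frac12$. By (3) for $f_0$, the train of $f_{u_\omega}$ at $t$ and the train of $f_{u_{\omega'}}$ at $t+\theta$ differ by at least
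$$c\|u_\omega(x)-u_{\omega'}(x)+\theta\|-CN^{-r}.$$
The argument of $\|\cdot\|$ has modulus at most $\frac34$, and in that range $\|y\|\ge|y|/3$. Taking $L^2$ norms proves (13), since $u_\omega-u_{\omega'}$ has mean zero.

We now follow Assouad's method [13]. Draw $\omega$ uniformly and let $f=f_{u_\omega+h_\xi}$. Given $\check f$, let $\check\omega$ minimize $\operatorname{dist}(\check f,f_{u_{\check\omega}})$. By Lemma 3, each sign of $\check\omega$ is wrong with probability at least $\frac1{16}$. Since $\|f-f_{u_\omega}\|_\infty\le CN^{-r}$, (13) gives
$$\tfrac18\sum_k\gamma_k^2\le\mathbb E\|u_{\check\omega}-u_\omega\|_2^2\le C\mathcal E_N(\check f,\alpha)^2+CN^{-2r}.$$
As $N^{-r}=o(\psi_N)$, it suffices to satisfy (6) with $\sum\gamma_k^2\ge c\psi_N^2$.

*The case $r\ge r_*$.* Dirichlet's theorem gives $k\le Q$ with $\|k\alpha\|\le1/Q$. Use the single amplitude $\gamma_k=cQ^{-r}$. Then
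$$\gamma_kD_k(\alpha)\le cQ^{1-r}+cN^rQ^{-r-1}\le2cN^{-1/2},$$
where the bound on the first term uses $r^2\ge r+1$. For small $c$, all of (6) holds, and $\gamma_k$ has order $\psi_N$.

*The case $r<r_*$.* For $1\le j\le N^r$, divide $\mathbb T$ into $M=\lceil(N^r/j)^{1/2}\rceil$ equal arcs. One arc contains $j+1$ of the points $0,\alpha,\dots,jM\alpha$. Taking differences gives $j$ positive integers $k$ with
$$D_k(\alpha)\le jM+N^r/M\le3\sqrt{jN^r}.$$
We can thus choose distinct $k_1,k_2,\dots$ with $D_{k_j}(\alpha)\le3\sqrt{jN^r}$. For a small constant $\vartheta>0$, put
$$\gamma_{k_j}=\frac{\epsilon N^{-1/2}}{3\sqrt{jN^r}},\qquad j\le J=\lceil N^\vartheta\rceil,$$
and let the other amplitudes vanish. Since $r<2$, all $k_j\le N$. The first condition in (6) holds by construction, and the third follows from it because $J\le N^{1/2}$. Finally,
$$\sum_k\gamma_kk^r\le\epsilon JN^{-1/2}(9JN^r)^{(r-1)/2}\to0$$
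for small $\vartheta$, because $r(r-1)<1$. So (6) holds, and $\sum\gamma_k^2\ge cN^{-r-1}\log N$. ∎

For rational $\alpha$, the rate $N^{-1/2}$ cannot be improved. The following is a quantitative version of [1, Example 2].

**Example 2.** Let $\alpha=p/q$, $A\ge A_0(r,d,\alpha)$, and $w(x)=cN^{-1/2}\cos2\pi qx$ with $c$ small. The maps $\mathrm{id}\pm w$ commute with translation by $\alpha$. Hence the trains of $f_{\pm w}$ are trains of $f_0$ whose starting times have density $1\pm w'$. We have
$$\Bigl(\int_0^1\sqrt{1-w'^2}\Bigr)^N\ge(1-\|w'\|_\infty^2)^N\ge\tfrac12,$$
so the error probabilities of any test between $f_w$ and $f_{-w}$ sum to at least $\frac18$. The amplitude of $w$ satisfies (6), and (13) did not use the Diophantine condition. Therefore $\operatorname{dist}(f_w,f_{-w})$ is at least a constant times $N^{-1/2}$, and so is the error $\mathcal E_N$ of every estimator.

## 6. Conclusion

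In the class $\mathcal C$ with $A$ large enough, $N$ noiseless trains with uniform starting times determine the period with optimal error of order $N^{-r-1/2}$ (Theorem 1). For the waveform, the distinction drawn in [1] between rational and irrational ratios persists for finite data: the error can be made $o(N^{-1/2})$ exactly when $\tau/T$ is irrational (Theorem 2 and Example 2). For badly approximable ratios the optimal order is (2), which changes form at $r=(1+\sqrt5)/2$.

Both estimators use $r$ and $A$, and both begin with an exact fit for which we have not given an efficient algorithm. Such an algorithm, adaptation to unknown smoothness, and the effect of noise are not addressed here.
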